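# The optimal accuracy exponent for generic smooth low-rank nonconvex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grid methods minimize a monotone function $\varphi$ of $k$ linear forms over a polytope with about $\varepsilon^{-(k-1)}$ linear programs. This paper asks for the best exponent for a given $\varphi$. The objective is fixed, twice continuously differentiable and free of critical points, and the linear forms range in a fixed box. Let $\nu$ be the largest number of negative principal curvatures of a level set, assumed not to increase just outside the box. For an open dense set of objectives, and whenever this number is constant, $\Theta(\varepsilon^{-\nu/2})$ quasi-convex subproblems are necessary and sufficient. If such an objective is also $C^\infty$ and computable in polynomial time, then $\nu/2$ is the optimal running-time exponent under the Strong Exponential Time Hypothesis. For $k\le4$, the subproblem exponent is $\nu/2$ for all $C^\infty$ objectives in this setting, however degenerate. Smoothness is essential: for a linear function plus $r$ maxima of $J$ ratios each, the exponent is $r/2$ when $J=1$ but tends to $r$ as $J$ grows.

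**MSC:** 90C26; 90C32; 68Q17

**Keywords:** low-rank optimization; global optimization; approximation scheme; Hessian index; computational complexity

## 1 Introduction

We study the problem

$$(P):\quad \min\ \varphi(a_1^\top x,\dots,a_k^\top x)\quad\text{s.t. } x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},$$

where $\Omega$ is a nonempty polytope. A rational box $B\subset(0,\infty)^k$ with nonempty interior and a function $\varphi$, positive on $B$, are fixed. The input consists of $\Omega$, the vectors $a_i$ and a tolerance $\varepsilon$. We assume that

$$Y=\{(a_1^\top x,\dots,a_k^\top x)\mid x\in\Omega\}\subseteq B .$$

Additive and relative errors then agree up to constants, and we use additive error.

The *index* of a quadratic form is its number of negative eigenvalues. Let $\operatorname{ind}(y)$ be the index of the restriction of $\nabla^2\varphi(y)$ to $\nabla\varphi(y)^\perp$. Except in Section 3.3, we assume:

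- (H) $\varphi$ is $C^2$ with $\nabla\varphi\ne0$ on an open set $D\supset B$, and $\nu=\max_{D}\operatorname{ind}$ is attained in $B$.

We call $\varphi$ *regular* if, at each $y\in B$, either $\operatorname{ind}$ is constant near $y$, or the restricted Hessian has at most $\nu$ nonpositive eigenvalues. We call $\varphi$ *computable* if it can be evaluated at rational points to any number of bits in polynomial time.

Low-rank problems are surveyed in [1]. Already the product of two linear forms is NP-hard to minimize [2]. For monotone objectives of polynomial growth, Mittal and Schulz [3] solve $O(\varepsilon^{-k})$ linear programs on a fixed box, and Shen and Wang [4] lower this to $O(\varepsilon^{-(k-1)})$. Goyal and Ravi [5] treat quasi-concave objectives, and Depetrini and Locatelli [6] treat sums and products of ratios.

The closest result is due to Vavasis [7]. For a quadratic objective with $\nu$ negative eigenvalues, he uses a number of convex programs of order $\varepsilon^{-\nu/2}$; see [8] for a version in the Turing model. A quadratic has a fixed concave subspace. For a general objective, the concave and flat directions rotate from point to point.

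The comparison in [4] measures algorithms by the exponent of $1/\varepsilon$ in the number of subproblems. To ask for the best exponent, we allow very general subproblems. In a *call*, the algorithm chooses a lower semicontinuous quasi-convex function $h:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $h$ over $Y$. Each linear program of [3, 4] is one call. The *accuracy exponent* $\sigma(\varphi)$ is the infimum of all $\sigma\ge0$ such that $O(\varepsilon^{-\sigma})$ calls, with no other access to $Y$, suffice to find an $\varepsilon$-optimal point of $Y$.

The results are as follows.

- First, $\sigma(\varphi)=\nu/2$ for every regular objective, and regularity is generic. Neither monotonicity nor quasi-concavity is needed.
- Second, for regular computable $C^\infty$ objectives, $\nu/2$ is also the optimal exponent of the running time under the Strong Exponential Time Hypothesis (SETH) [9]. This hypothesis says that no $\eta>0$ allows $\kappa$-SAT on $n$ variables to be solved in time $O(2^{(1-\eta)n})$ for every $\kappa$.
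- Third, $\sigma(\varphi)=\nu/2$ without regularity when $\varphi$ is $C^\infty$ and $k\le\max\{4,\nu+3\}$.
- Finally, the halving of the exponent fails for a natural family of piecewise smooth objectives. For this family, a grid of the kind used in [4] has an asymptotically optimal exponent.

Section 2 develops the decompositions. Section 3 gives the algorithms and the lower bounds. Sections 4 and 5 contain conclusions and open questions. Positive constants $c,C$ may depend on $\varphi$, $B$ and other fixed parameters, but not on the input.

## 2 Equivalent problem and its decomposition

### 2.1 Equivalent problem

Put $m=k-1$. Fix $y^0\in B$ and $t_0=\varphi(y^0)$, and choose rational affine coordinates $y=(\xi,w)\in\mathbb R^m\times\mathbb R$ with $\partial_w\varphi(y^0)<0$. By the implicit function theorem, the level sets near $y^0$ are graphs $w=g_t(\xi)$. The function $g$ is as smooth as $\varphi$, and $\partial_tg_t\le-c$. For $y$ in a neighborhood $V$ of $y^0$ and $t$ near $t_0$,

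$$\varphi(\xi,w)-t=\chi\cdot\bigl(g_t(\xi)-w\bigr),\qquad c\le\chi\le C. \tag{2.1}$$

Thus testing the level $t$ locally is equivalent to minimizing $g_t(\xi)-w$ over a convex set. Differentiating $\varphi(\xi,g_t(\xi))=t$ twice shows that $\nabla^2g_t$ has the same inertia as the restricted Hessian of $\varphi$.

**Proposition 1** *Among the $C^2$ functions without critical points in $B$, those that satisfy (H) for some $D$ and are regular contain an open dense set in the $C^2(B)$ topology.*

*Proof* Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the restricted Hessian, and put $\nu=\max_B\operatorname{ind}$. Consider the condition that $\nu=m$ or $\lambda_{\nu+1}>0$ on $B$. It is open, and it implies regularity and (H) for a small $D$.

If it fails, then $\lambda_{\nu+1}(y^0)=0$ for some $y^0\in B$. Subtracting a small multiple of $|y-y^0|^2$ preserves the tangent space at $y^0$ and increases $\nu$. After at most $m$ such steps the condition holds. □

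Our basic tool is the classical partial Legendre transform; see [10] for Legendre duality without convexity.

**Lemma 1** *Let $G(s,z)$, $s\in\mathbb R^r$, be $C^2$ near $(s^0,z^0)$, with $G_{ss}\prec0$. Let $S$ be a small box around $s^0$, put $p^0=G_s(s^0,z^0)$, and define*

$$\psi(p,z)=\max_{s'\in S}\,[G(s',z)-p^\top s'].$$

*The following hold for $s\in S$ and $(p,z)$ near $(p^0,z^0)$, uniformly under small $C^2$ perturbations of $G$.*

*(a) $0\le p^\top s+\psi(p,z)-G(s,z)\le C|p-G_s(s,z)|^2$.*

*(b) The functions $(p,z)=(G_s,z)$ are local coordinates. Moreover, $\psi_{zz}(p,z)\succeq0$ exactly when $\nabla^2G$ has index $r$ at the point with these coordinates.*

*Proof* Taking $s'=s$ gives the first inequality in (a). The second follows from

$$G(s',z)-p^\top s'\le G(s,z)-p^\top s+|G_s(s,z)-p|\,|s'-s|-c|s'-s|^2 .$$

The maximizer is interior and solves $G_s=p$. The implicit function theorem gives the coordinates and the formula $\psi_{zz}=G_{zz}-G_{zs}G_{ss}^{-1}G_{sz}$. The index of $\nabla^2G$ is $r$ plus the index of this Schur complement. □

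### 2.2 Quasi-convex decomposition technique

We now write $\varphi$ locally as the lower envelope of a family of quasi-convex functions with at most $\nu$ parameters. Contact is of second order, so a parameter grid of spacing about $\sqrt\varepsilon$ suffices, as in [7].

**Theorem 1** *Let $\varphi$ satisfy (H) and be regular. For all small $\varepsilon>0$ there are $N=O(\varepsilon^{-\nu/2})$ lower semicontinuous quasi-convex functions $h_1,\dots,h_N$ with*

$$\varphi\le\min_jh_j\le\varphi+\varepsilon\quad\text{on }B .$$

*Proof* By compactness it suffices to work near one point $y^0\in B$. We choose rational coordinates $\xi=(s,z)$, with $s\in\mathbb R^r$ and $r\le\nu$, and an integer $M\ge0$. The function $G_t=g_t-M|s|^2$ must be strongly concave in $s$ and have Hessian index exactly $r$ near $(t_0,\xi^0)$.

- If $\operatorname{ind}$ is constant near $y^0$, take $M=0$ and let the $s$-space be a maximal negative definite subspace of $\nabla^2g_{t_0}(\xi^0)$.
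- Otherwise, let the $z$-space be a positive definite subspace of dimension $m-\nu$, and take $M$ large.

Let $\psi_t$ be the transform of $G_t$ from Lemma 1, and put $\ell_p(s)=M|s|^2+p^\top s$. For $p$ in a cube $\Pi$ around $p^0$, define

$$h_p(s,z,w)=\max_{s'\in S}\ \varphi\bigl(s',z,\,w+\ell_p(s')-\ell_p(s)\bigr)$$

on a closed box $U$ around $y^0$, and $h_p=+\infty$ elsewhere. Choose $S$ small, and then $\Pi$ and $U$ small, so that all arguments lie in $V$. Taking $s'=s$ shows $h_p\ge\varphi$.

By (2.1), for $y\in U$ and $t$ in an open interval $I$ around $t_0$,

$$h_p(y)\le t\iff w\ge c_{t,p}(s,z):=\ell_p(s)+\psi_t(p,z). \tag{2.2}$$

By Lemma 1(b), $c_{t,p}$ is convex. Also $h_{p^0}(y^0)=t_0$. After shrinking $\Pi$ and $U$, all values of $\varphi$ and $h_p$ on $U$ lie in a compact subset of $I$. Hence each $h_p$ is quasi-convex.

Shrink $U$ once more so that $p(y)=\nabla_sG_t(\xi)|_{t=\varphi(y)}$ lies in $\Pi$ for all $y\in U$. For $t=\varphi(y)$ we have $w=g_t(\xi)$. Lemma 1(a) and $\partial_tg_t\le-c$ then give

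$$c_{t+\varepsilon,p}(\xi)\le w+C|p-p(y)|^2-c\varepsilon .$$

A grid in $\Pi$ with $O(\varepsilon^{-r/2})$ nodes therefore contains, for each $y\in U$, a node $p$ with $h_p(y)\le\varphi(y)+\varepsilon$. □

### 2.3 Decomposition at degenerate points

Without regularity, we cover only the possible minimizers, and we do so adaptively. The affine rescaling of polynomials below is a device familiar from decoupling theory [11].

A *cell* is a full-dimensional parallelotope $E\subset\mathbb R^m$, and $2E$ is its concentric double. Put

$$\operatorname{dev}(g,K)=\inf_{\ell\text{ affine}}\ \sup_K|g-\ell| .$$

A set $Z$ is *$\eta$-concave* for $g$ if $g(\sum\lambda_i\xi_i)\ge\sum\lambda_ig(\xi_i)-\eta$ for every convex combination of points $\xi_i\in Z$. Throughout this subsection, $Q=[-1,1]^m$ and

$$\sigma>\max\{\nu/2,\ (m+\nu-2)/4\}.$$

**Lemma 2** *Let $g$ be a polynomial with Hessian index at most $\nu$ on $2Q$, and let $Z\subseteq Q$ be compact and $0$-concave. Then $Z$ is covered by the interiors of finitely many cells $E_i$ with $2E_i\subseteq2Q$ and with $\sum_i\operatorname{dev}(g,E_i)^\sigma$ arbitrarily small.*

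*Proof* It suffices to cover $Z$ by countably many subsets $Z'$ with $\sum\operatorname{dev}(g,\operatorname{conv}Z')^\sigma$ arbitrarily small. Indeed, split each subset into boundedly many pieces of small fixed diameter, and enlarge their hulls slightly to open convex sets. By John's theorem, each such set contains an ellipsoid whose $m$-fold dilate contains the set. Circumscribe a cell about the dilate, as a cube about a ball. Equivalence of norms on polynomials of bounded degree shows that $\operatorname{dev}$ grows by a bounded factor. Compactness then gives a finite subcover.

Since countable unions are allowed, we may work locally. Near a point where the index is $j$, choose coordinates $(s,z)$ with $s\in\mathbb R^j$ and $g_{ss}\prec0$, and put $p=g_s$. The set where the index is $j$ is semialgebraic. It splits into finitely many smooth manifolds $\mathcal M$ on which $\nabla g$ and $p$ have constant rank [12].

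Work near a point of one $\mathcal M$. Apply the constant rank theorem to $\nabla g$ and then to $p$. This parametrizes $\mathcal M$ as $\xi(\alpha,\beta,\gamma)$ over a small cube, in such a way that

$$\nabla g=\Xi(\alpha,\beta),\qquad p=p(\alpha),$$

where both maps are immersions. Since $(p,z)$ are coordinates, $\dim\alpha\le j$ and $\dim\beta+\dim\gamma\le m-j$. Let $\rho\to0$.

*Case 1: $j=\nu$ or $\dim\gamma=m-j$.* The index equals $j$ at every nearby point with coordinates $(p(\alpha),z)$. For $j=\nu$ this holds by maximality. For $\dim\gamma=m-j$ it holds because all these points belong to $\mathcal M$. Hence $f_p=p^\top s+\psi(p,z)$ is convex on a fixed neighborhood for each $p=p(\alpha)$.

Cut the range of $\alpha$ into $O(\rho^{-j})$ cubes of side $\rho$. Let $Z'$ be the part of $Z\cap\mathcal M$ over one cube, and let $p$ be a value attained there. Let $\hat g$ be the concave envelope of $g|_{Z'}$. By $0$-concavity and Lemma 1(a),

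$$\hat g\le g\le f_p\le\hat g+C\rho^2\quad\text{on }\operatorname{conv}Z' .$$

Some affine function lies between the concave $\hat g$ and the convex $f_p$. Thus $\operatorname{dev}(g,\operatorname{conv}Z')\le C\rho^2$, and the sum is $O(\rho^{2\sigma-j})\to0$.

*Case 2: $j\le\nu-1$ and $\dim\gamma\le m-j-1$.* Write $\tau=(\alpha,\beta)$ and $H=\nabla^2g$. We have $H\partial_\tau\xi=\partial_\tau\Xi$ and $H\partial_\gamma\xi=0$. Symmetry of $H$ gives $(\partial_\tau\Xi)^\top\partial_\gamma\xi=0$, so

$$\partial_\tau\Xi(\tau)^\top\bigl(\xi(\tau,\gamma')-\xi(\tau,\gamma)\bigr)=0 .$$

Inserting the intermediate point $\xi(\tau,\gamma')$ and using Taylor's formula, we obtain

$$\bigl(\Xi(\tau')-\Xi(\tau)\bigr)^\top\bigl(\xi(\tau',\gamma')-\xi(\tau,\gamma)\bigr)=\mathcal Q(\tau'-\tau)+o(1)|\tau'-\tau|^2 . \tag{2.3}$$

Here $\mathcal Q$ is the form $(\partial_\tau\xi)^\top H\,\partial_\tau\xi$ at the center, and $o(1)$ tends to zero as the cube shrinks.

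The form $\mathcal Q$ is positive definite in the $\beta$-directions. To see this, note that $u=\partial_\beta\xi\,v$ satisfies $(Hu)_s=0$. So $u$ lies in the $H$-orthogonal complement of the $s$-space, where $H\succeq0$. If $u^\top Hu=0$, then $Hu=0$, and hence $v=0$ because $\Xi$ is an immersion.

For two points of $Z$, $0$-concavity gives $\nabla g(\xi)^\top(\xi'-\xi)\ge g(\xi')-g(\xi)$. Adding the symmetric inequality shows that the left side of (2.3) is nonpositive. On a small enough cube, therefore,

$$|\beta'-\beta|\le C|\alpha'-\alpha|\quad\text{on }Z\cap\mathcal M .$$

Now cut $\alpha$ at scale $\rho$ and $\gamma$ at scale $\sqrt\rho$. On each resulting piece $Z'$, the parameter $\tau$ is within $O(\rho)$ of a fixed $\tau^*$. So $\operatorname{conv}Z'$ is within $O(\rho)$ of the connected manifold $\xi(\tau^*,\cdot)$. There $\nabla g$ is constant, so $g$ agrees to first order with one affine function. Hence $\operatorname{dev}(g,\operatorname{conv}Z')=O(\rho^2)$.

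There are $O(\rho^{-j-\dim\gamma/2})$ pieces, and $j+\frac12\dim\gamma\le\frac12(m+\nu-2)<2\sigma$. The sum again tends to zero. □

**Lemma 3** *For every $d$ there are $\eta\in(0,1)$ and $N_0$ with the following property. Let $g$ be a polynomial of degree at most $d$ with Hessian index at most $\nu$ on $2E$, and let $\Delta=\operatorname{dev}(g,E)>0$. Then every $\eta\Delta$-concave set $Z\subseteq E$ is covered by at most $N_0$ cells $E_i$ with*

$$2E_i\subseteq2E,\qquad\sum_i\operatorname{dev}(g,E_i)^\sigma\le\tfrac12\Delta^\sigma .$$

*Proof* Normalize so that $E=Q$ and $\sup_Q|g|=\Delta=1$. Suppose $(g_n,Z_n)$ is a counterexample for $\eta=1/n$ and $N_0=n$; we may take $Z_n$ closed. Along a subsequence, $g_n\to g$ and $Z_n\to Z$ in the Hausdorff metric. The limit satisfies the hypotheses of Lemma 2. A cover from that lemma with sum below $1/4$ works for all large $n$, a contradiction. □

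## 3 Algorithms and their computational complexity

### 3.1 $\varepsilon$-approximation algorithms

**Algorithm 1** (regular objectives)

- **Step 0** Form the functions $h_1,\dots,h_N$ of Theorem 1.
- **Step 1** For each $j$, find a minimizer $y_j$ of $h_j$ over $Y$.
- **Step 2** Return the $y_j$ with the smallest value of $\varphi$.

**Theorem 2** *Let $\varphi$ satisfy (H) and be regular. Algorithm 1 finds an $\varepsilon$-optimal solution with $O(\varepsilon^{-\nu/2})$ nonadaptive calls. If $\varphi$ is computable, such a solution can be found in time $\varepsilon^{-\nu/2}$ times a polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof* Let $y^*$ be optimal. For some $j$ we have $\varphi(y_j)\le h_j(y_j)\le h_j(y^*)\le\varphi(y^*)+\varepsilon$.

For the time bound, the finitely many charts and boxes can be taken rational and built into the algorithm. Skip the boxes $U$ that miss $Y$. By (2.2), we can minimize $h_p$ by bisection on $t$. Each step minimizes, to accuracy $c\varepsilon$ over $U$, the convex Lipschitz function

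$$c_{t,p}(\xi)-w+C\operatorname{dist}_\infty(y,Y\cap U).$$

The penalty is exact for large $C$. An evaluation needs one linear program and one concave maximization over $S$, with $g_t$ computed by bisection. The ellipsoid method [13] performs both optimizations in polynomial time. □

The second algorithm minimizes $F(\xi,w)=g(\xi)-w$ over the points of a compact convex set $Y'$ with $\xi\in E$. Here $g$, $E$ and $\eta$ are as in Lemma 3, except that $\Delta=0$ is allowed.

**Algorithm 2** (adaptive subdivision of a cell $E$)

- **Step 0** Let $\ell$ be an affine function attaining $\Delta=\operatorname{dev}(g,E)$. Cut $E$ into a fixed number of equal cells $R$, so that $g-\ell$ changes by at most $\eta\Delta/4$ between points of $E$ whose difference lies in $R-R$. Equivalence of norms makes this possible.
- **Step 1** For each $R$, minimize $\ell(\xi)-w$ over $Y'$ subject to $\xi\in R$. If this is feasible, record the solution $y_R$.
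- **Step 2** Stop if $\Delta\le\varepsilon$ or no $R$ is feasible. Otherwise let $Z$ be the union of the cells $R$ with $F(y_R)\le\min_{R'}F(y_{R'})+\eta\Delta/4$. Cover $Z$ by Lemma 3, and apply the algorithm to each $E_i$.

**Theorem 3** *If $\varphi$ is $C^\infty$ and satisfies (H), then*

$$\sigma(\varphi)\le\max\{\nu/2,\ (k+\nu-3)/4\}.$$

*All calls used are linear programs.*

*Proof* Let $F^*$ be the minimum over $E$. Each $y_R$ is optimal over its own cell to within $\eta\Delta/4$. So $Z$ contains the $\xi$-part of every minimizer, and the retained points satisfy $F(y_R)\le F^*+\eta\Delta/2$.

Convex combinations of the retained points are feasible, so their $\xi$-parts form an $(\eta\Delta/2)$-concave set. Moving each point within its cell adds at most $\eta\Delta/2$ to the defect. Thus $Z$ is $\eta\Delta$-concave, and Step 2 is valid.

Let $\Delta_0$ be the deviation at the root. At depth $i$, the sum of $\Delta^\sigma$ over all cells is at most $2^{-i}\Delta_0^\sigma$. Hence at most $2(\Delta_0/\varepsilon)^\sigma$ cells are subdivided, each into at most $N_0$ cells. The algorithm makes $O(1+(\Delta_0/\varepsilon)^\sigma)$ calls. By induction it records a point with $\xi\in2E$ and $F\le F^*+\varepsilon$.

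Now take a small chart box $U$, put $Y'=Y\cap U$, and fix a level $t$. Cover the range of $\xi$ by $O(\varepsilon^{-m/(d-1)})$ cubes $E$ of side $\varepsilon^{1/(d-1)}$. On each, let $g$ be the Taylor polynomial of $g_t$ of degree $d$, plus $C\varepsilon|\xi|^2$. On $2E$ we have $|g-g_t|=O(\varepsilon)$ and $\nabla^2g\succeq\nabla^2g_t$, so the index of $\nabla^2g$ is at most $\nu$.

Algorithm 2 therefore minimizes $g_t(\xi)-w$ over $Y'$ to accuracy $O(\varepsilon)$ with $O(\varepsilon^{-\sigma-m/(d-1)})$ calls. By (2.1), it finds a point with $\varphi\le t+O(\varepsilon)$ whenever $\min_{Y'}\varphi\le t$. Bisection on $t$ in finitely many charts costs a further factor $O(\log(1/\varepsilon))$. Finally, let $d\to\infty$ and let $\sigma$ decrease to its bound. □

### 3.2 Lower bounds on the computational complexity

The next lemma is an adaptive version of the midpoint argument of Lubin, Vielma and Zadik [14].

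**Lemma 4** *Let $y_1,\dots,y_N\in B$, $N\ge2$, satisfy $\varphi(y_i)\le t$. Suppose $\varphi>t+\varepsilon$ on*

$$Y_0=\operatorname{conv}\{(y_i+y_j)/2\mid i\ne j\}.$$

*Then finding an $\varepsilon$-optimal solution with probability $2/3$ requires at least $2N/3-1$ calls in the worst case.*

*Proof* Put $Y_i=\operatorname{conv}(Y_0\cup\{y_i\})$. A convex set disjoint from $Y_0$ meets at most one $Y_i$. Otherwise it contains $u=\alpha y_i+(1-\alpha)u_0$ and $v=\beta y_j+(1-\beta)v_0$, with $i\ne j$, $\alpha,\beta>0$ and $u_0,v_0\in Y_0$. But then it contains $(\beta u+\alpha v)/(\alpha+\beta)\in Y_0$.

Fix the answers to all calls on $Y_0$. On $Y_i$, give the same answer whenever it is valid. The set $\{h<\min_{Y_0}h\}$ is convex and misses $Y_0$, so each answer is invalid for at most one $i$. Likewise, any single point is $\varepsilon$-optimal for at most one $Y_i$ with $i\ge1$.

With its random bits fixed, an algorithm making $T$ calls thus succeeds on at most $T+1$ of these $N$ instances. Averaging over $i$ gives the claim. □

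For running times we use the Sherali–Adams polytope [15]. Consider strings $\omega=(\omega_1,\dots,\omega_L)$ of *digits* $\omega_\ell\in\{0,\dots,q-1\}^r$. A *local distribution* of order $\kappa$ assigns a probability distribution to every set of at most $\kappa$ digits, with consistent marginals. For fixed $q,r,\kappa$, these objects form a polytope of size polynomial in $L$. Each defines a linear functional $\mathbb E$ on the sums of functions of at most $\kappa$ digits.

Let $\hat\omega_\ell$ be a digit nearest to $\mathbb E\omega_\ell$, and put

$$e_\ell=\omega_\ell-\mathbb E\omega_\ell,\qquad\delta_\ell=\mathbb E|e_\ell| .$$

Every other digit is at distance at least $1/2$ from the mean, so

$$\Pr[\omega_\ell\ne\hat\omega_\ell]\le2\delta_\ell . \tag{3.1}$$

**Lemma 5** *Let $\varphi$ be computable. Fix $r$, $\kappa_0$, a power of two $q\ge2$, and $\Lambda>1$. Suppose that for each large $L$ one can compute, in time polynomial in $L$, a rational $t$ and a rational map $\mathbf y(\omega)$ that is a sum of functions of at most $\kappa_0$ digits. Assume that:*

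*(a) $\mathbb E\mathbf y\in B$ for every local distribution of order at least $\kappa_0$;*

*(b) $\varphi(\mathbf y(\omega))\le t$ for every $\omega$;*

*(c) $\varphi(\mathbb E\mathbf y)\ge t+c\Lambda^{-L}$ whenever $\sum_\ell\delta_\ell\ge1/4$.*

*Put $\sigma_*=r\log q/\log\Lambda$. Then $\sigma(\varphi)\ge\sigma_*$. Under SETH, no algorithm runs in time $\varepsilon^{-\sigma}$ times a polynomial with $\sigma<\sigma_*$.*

*Proof* Take $\varepsilon$ to be about $c\Lambda^{-L}/3$, and apply Lemma 4 to the $q^{rL}$ points $\mathbf y(\omega)$. Each point of $Y_0$ is the mean under a probability distribution whose atoms have mass at most $1/2$. For it, $\Pr[\omega\ne\hat\omega]\ge1/2$, so (3.1) makes (c) applicable. This proves the first claim.

For the second, take a $\kappa$-CNF formula on $n$ variables, with $\kappa\ge\kappa_0$. Encode assignments by $L=\lceil n/(r\log_2q)\rceil$ digits. Let $\Omega$ consist of the local distributions of order $\kappa$ under which every clause holds with probability one. Add $k$ variables $y=\mathbb E\mathbf y$, which serve as the linear forms. If $\Omega$ is empty, the formula is unsatisfiable.

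If the formula is satisfiable, the optimum is at most $t$. Otherwise, for any point of $\Omega$, the string $\hat\omega$ violates some clause. With probability one, a digit occurring in that clause differs from its value in $\hat\omega$. Hence $\sum\delta_\ell\ge1/2$, and (c) applies.

An $\varepsilon$-optimal solution therefore decides satisfiability. The time taken is $2^{n\sigma/\sigma_*}\operatorname{poly}(n)$, and the ratio $\sigma/\sigma_*<1$ does not depend on $\kappa$. □

**Theorem 4** *Let $\varphi$ satisfy (H) with $\nu\ge1$. Every algorithm, even a randomized one, needs $\Omega(\varepsilon^{-\nu/2})$ calls. If $\varphi$ is $C^\infty$ and computable, then under SETH no algorithm runs in time $\varepsilon^{-\sigma}$ times a polynomial with $\sigma<\nu/2$.*

*Proof* The set where $\operatorname{ind}=\nu$ is open. So there is a chart inside $B$, with rational $t_0$ and $z^0$, in which

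$$\Gamma(s)=g_{t_0}(s,z^0),\qquad s\in\mathbb R^\nu,$$

has negative definite Hessian near $s=0$.

Take a grid $\{s_i\}$ of spacing $C\sqrt\varepsilon$ in a small fixed ball, and put $y_i=(s_i,z^0,\Gamma(s_i))$. The concave function $\Gamma(s)-w$ is at least $cC^2\varepsilon$ at all midpoints, hence on $Y_0$. For large $C$, (2.1) and Lemma 4 give the first claim.

For the second claim, fix $q$ and a degree $d\ge3$, and let $r=\nu$. Choose $\mu,\mu'>0$ so that the eigenvalues of $-\frac12\nabla^2\Gamma(0)$ lie strictly between them. Fix an integer $K\ge16\sqrt\nu\,\mu'/\mu$, and put

$$\beta=\frac1{Kq},\qquad\rho=\beta^{\lceil2L/(d-2)\rceil},\qquad s=\rho\sum_{\ell=1}^L\beta^\ell\omega_\ell .$$

Then $|s|\le\rho$. Finite differences give, in polynomial time, a rational polynomial $P$ of degree $d$ whose coefficients are within $\rho^{d+1}$ of the Taylor coefficients of $\Gamma$. Set $\mathbf y=(s,z^0,P(s))$ and $\kappa_0=d$.

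Given a local distribution, write $\bar s=\mathbb Es$, $W=-\frac12\nabla^2P(\bar s)$ and $\Sigma=\sum_\ell\beta^{2\ell}\delta_\ell$. Expanding at $\bar s$ gives

$$P(\bar s)-\mathbb EP(s)=\rho^2\sum_{\ell,\ell'}\beta^{\ell+\ell'}\,\mathbb E[e_\ell^\top We_{\ell'}]+O(\rho^3\Sigma). \tag{3.2}$$

Indeed, a term of order $i\ge3$ with positions $\ell_1\le\dots\le\ell_i$ is bounded by $C\rho^i\beta^{\ell_1+\dots+\ell_i}\delta_{\ell_1}$, and these bounds sum geometrically.

For large $L$ we have $\mu I\preceq W\preceq\mu'I$. If $\omega_\ell'$ is an independent copy of $\omega_\ell$, then integrality and Jensen's inequality give

$$\mathbb E|e_\ell|^2=\tfrac12\mathbb E|\omega_\ell-\omega_\ell'|^2\ge\tfrac12\mathbb E|\omega_\ell-\omega_\ell'|\ge\tfrac12\delta_\ell .$$

So the diagonal part of the sum in (3.2) is at least $\mu\Sigma/2$. For $\ell<\ell'$ we have $|\mathbb E[e_\ell^\top We_{\ell'}]|\le\mu'\sqrt\nu\,q\,\delta_\ell$. The off-diagonal part is therefore at most $4\mu'\sqrt\nu\,\Sigma/K\le\mu\Sigma/4$ in absolute value. For large $L$,

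$$\tfrac18\mu\rho^2\Sigma\le P(\bar s)-\mathbb EP(s)=O(\rho^2).$$

In particular $\mathbb E\mathbf y$ lies in the chart, which gives (a). By (2.1), $\varphi(\mathbf y(\omega))\le t:=t_0+C\rho^{d+1}$. If $\sum\delta_\ell\ge1/4$, then

$$\varphi(\mathbb E\mathbf y)\ge t_0+c\rho^2\beta^{2L}-C\rho^{d+1}.$$

Since $\rho^{d+1}\le\rho^3\beta^{2L}$, Lemma 5 applies with $\Lambda=(Kq)^{2d/(d-2)}$. It yields

$$\sigma_*=\frac\nu2\cdot\frac{d-2}d\cdot\frac{\log q}{\log(Kq)} .$$

As $K$ does not depend on $d$ or $q$, this can be made arbitrarily close to $\nu/2$. □

Objectives with $\nu=0$ are regular. Theorems 2–4 therefore give the main result.

**Corollary 1** *Assume (H). Then $\sigma(\varphi)=\nu/2$ if $\varphi$ is regular, or if $\varphi$ is $C^\infty$ and $k\le\max\{4,\nu+3\}$. For regular computable $C^\infty$ objectives, $\nu/2$ is also the optimal running-time exponent under SETH.*

### 3.3 Computational complexity without smoothness

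The method of [4] needs no derivatives. The following family shows that this generality can double the exponent:

$$\varphi_{r,J}=y_0+\sum_{i=1}^r\ \max_{1\le j\le J}\frac{u_{ij}}{v_{ij}},\qquad(y_0,u,v)\in B=[1,5r]^{2rJ+1}.$$

Each smooth piece has constant index $r$. In particular, $\sigma(\varphi_{r,1})=r/2$. The construction below is self-similar, and resembles the vertical curves of large dimension in the Heisenberg group [16].

**Theorem 5** *There is an absolute constant $C$ such that, for all $r\ge1$ and $J\ge6$,*

$$r\Bigl(1-\frac C{\log J}\Bigr)\le\sigma(\varphi_{r,J})\le r .$$

*The same bounds hold for the running-time exponent, the lower one under SETH.*

*Proof* For the upper bound, let $\lambda$ range over a grid of spacing $\varepsilon/r$ in $[0,5r+1]^r$. At each node, minimize $y_0$ subject to $u_{ij}\le\lambda_iv_{ij}$, as in [4].

For the lower bound, first let $r=1$. Take the largest power of two $q$ with $2q+2\le J$. Put $\theta=1/100$, $\beta=1/(100q)$ and $T(a,b)=\operatorname{sgn}(b-a)$. Define

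$$\lambda=2+\sum_\ell\beta^\ell\omega_\ell,\qquad X_a=\sum_\ell\theta^\ell T(a,\omega_\ell)\quad(0\le a<q),\qquad X_q=\sum_{\ell<\ell'}\theta^{\ell+\ell'}T(\omega_\ell,\omega_{\ell'}).$$

Let the denominators $v_j$ run through the functions $2\pm X_a$, $0\le a\le q$, with repetitions if needed. Put $u_j=\lambda v_j$ and $y_0=4-\lambda$.

This defines $\mathbf y$, with $\kappa_0=3$ and $\varphi(\mathbf y(\omega))=4$. Termwise bounds give $\mathbb Ey_0,\mathbb Ev_j\in[1,3]$ and $\mathbb Eu_j\in[3,5]$. Writing $\operatorname{Cov}(\lambda,X)=\mathbb E[(\lambda-\mathbb E\lambda)X]$, we have

$$\varphi(\mathbb E\mathbf y)-4=\max_j\frac{\operatorname{Cov}(\lambda,v_j)}{\mathbb Ev_j}\ge\frac13\max_a|\operatorname{Cov}(\lambda,X_a)|\ge\frac16\operatorname{Cov}(\lambda,F), \tag{3.3}$$

where $F=\sum_\ell\theta^\ell X_{\hat\omega_\ell}-X_q$. The last step holds because the coefficients of $F$ have absolute sum at most $2$.

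Group the terms of $F$ by their smaller position. Up to an additive constant, $F=\sum_\ell\theta^{2\ell}F_\ell$, where

$$F_\ell=T(\hat\omega_\ell,\omega_\ell)+\sum_{\ell'>\ell}\theta^{\ell'-\ell}R_{\ell\ell'},$$

$$R_{\ell\ell'}=T(\hat\omega_\ell,\omega_{\ell'})-T(\omega_\ell,\omega_{\ell'})+T(\hat\omega_{\ell'},\omega_\ell)-T(\hat\omega_{\ell'},\hat\omega_\ell).$$

We have $|R_{\ell\ell'}|\le4$ and $4\theta/(1-\theta)<0.05$. Every term of $F_\ell$ vanishes when $\omega_\ell=\hat\omega_\ell$.

Since $e_\ell$ has mean zero, the single value $\hat\omega_\ell$ accounts for at most half of $\mathbb E|e_\ell|$. Hence $\mathbb E[e_\ell T(\hat\omega_\ell,\omega_\ell)]\ge\delta_\ell/2$. Estimating term by term and using (3.1), we get

$$\mathbb E[e_\ell F_\ell]\ge0.45\,\delta_\ell,\qquad|\mathbb E[e_iF_\ell]|\le\begin{cases}1.05\,\delta_i,&i<\ell,\\2.1\,q\,\delta_\ell,&i>\ell.\end{cases}$$

With $\Sigma=\sum_\ell(\beta\theta^2)^\ell\delta_\ell$, it follows that

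$$\operatorname{Cov}(\lambda,F)=\sum_{i,\ell}\beta^i\theta^{2\ell}\,\mathbb E[e_iF_\ell]\ge\Bigl(0.45-\frac{1.05\,\theta^2}{1-\theta^2}-\frac{2.1\,q\beta}{1-\beta}\Bigr)\Sigma\ge0.4\,\Sigma .$$

By (3.3), Lemma 5 applies with $\Lambda=10^6q$.

For general $r$, apply the construction to each of the $r$ coordinates of the digits, and put $y_0=\sum_i(4-\lambda_i)$. The gaps (3.3) add, and $\delta_\ell$ is at most the sum of its coordinatewise versions. Lemma 5 gives $\sigma_*=r\log q/\log(10^6q)$. □

**Comparison with [3, 4, 7]:** On a fixed box, the exponents in [3] and [4] are $k$ and $k-1$, whereas $\nu/2\le(k-1)/2$. Theorem 2 extends the exponent of [7] from quadratics to all regular objectives.

The index is often easy to compute. Suppose $H=\nabla^2\varphi$ is nonsingular with index $n_-$. Then $\operatorname{ind}=n_--1$ if $\nabla\varphi^\top H^{-1}\nabla\varphi\le0$, and $\operatorname{ind}=n_-$ otherwise. Applying this to $\varphi$ or $\log\varphi$ gives the following examples, all of constant index.

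| Objective | Optimal exponent |
|---|---|
| $y_1y_2\cdots y_k$ | $(k-1)/2$ |
| $y_1y_2+y_3y_4+\dots+y_{k-1}y_k$ | $k/4$ |
| $y_1/y_2+\dots+y_{k-1}/y_k$ | $(k-2)/4$ |
| $\prod y_i^{\alpha_i}$, all $\alpha_i\ne0$, exactly $n_+$ of them positive | $(n_+-1)/2$ if $\sum\alpha_i\ge0$, otherwise $n_+/2$ |

## 4 Conclusions

For a regular objective on a fixed box, the cost of accuracy in (P) is governed by the number of concave directions of the level sets. Each such direction costs a factor $\varepsilon^{-1/2}$, and the remaining directions do not affect the exponent. A nonadaptive decomposition attains this bound. Adaptive or randomized calls cannot improve it. Under SETH, neither can full access to the polytope, when the objective is $C^\infty$ and computable.

## 5 Results and discussion

The upper bounds on calls use only that $Y$ is compact and convex. They therefore cover, for our objectives, the extension proposed in [4]. Let $\varphi$ be nondecreasing, and replace the linear forms by continuous convex functions $f_i$ with $f(\Omega)\subseteq B$. It then suffices to take $Y=\{y\in B\mid y\ge f(x)\text{ for some }x\in\Omega\}$.

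Three limitations remain. First, our constants depend on $\varphi$ and $B$, while [3, 4] allow the ranges to be part of the input. Second, Theorem 3 counts linear programs only; its covers come from a compactness argument, and no running time is claimed for it. Third, for nonregular $C^\infty$ objectives with $1\le\nu\le k-4$, we have proved only

$$\nu/2\le\sigma(\varphi)\le(k+\nu-3)/4 .$$

Whether the lower bound is always the true value is left open.
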